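# The Effective Sample Size of a Partial Correlation in an Arbitrary Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

A partial correlation can be tested with fewer observations than variables by conditioning on a set that separates its two vertices. With $n$ observations and a smallest separator of size $s$, this leaves about $n-s$ observations, and none when $s\ge n$. We show that the true effective sample size is $n^2/(n+s)$. For every given graph with $D=o(n^2)$ parameters, this number determines, with sharp constants, the minimax risk for estimating an entry of the concentration matrix and the minimax one-sided power for testing it. The bounds are attained by an exactly unbiased estimator and by a score that is exactly standard normal under the null hypothesis. No condition is placed on degrees, eigenvalues, decomposability, or faithfulness. More generally, every linear concentration model of dimension $D$ has an unbiased estimator with total risk of the Cramér–Rao order once $n\ge C\sqrt D$. The order $\sqrt D$ cannot be improved.

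KEY WORDS: Conditional test; Gaussian graphical model; Hub; Minimax risk; Separator; Singular Wishart distribution.

## 1. INTRODUCTION

A Gaussian graphical model (GGM) describes the direct associations among $p$ variables with law $N_p(0,\Sigma)$ through the concentration matrix $\Theta=\Sigma^{-1}$. The strength of the association between variables $i$ and $j$ is their partial correlation
$$\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}.$$
Its sample version does not exist when $p>n$. Liang, Song, and Qiu (2015) proposed to screen first for a graph containing the true one, and then to condition only on a set $\mathcal S$ that separates $i$ from $j$ in that graph. They call $n-|\mathcal S|-3$ the effective sample size of the resulting $\psi$-score, and they keep it positive by truncating every neighborhood. Truncation can destroy separation, particularly between hubs. This raises a basic question: given a graph that contains the true one, how much information about $\rho_{ij}$ do the data carry?

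Earlier work falls into three groups.

The first group conditions on small sets, as in Drton and Perlman (2007) and the $\psi$-score. The exact tests of Lin et al. (2023) resample one variable at a time given its neighbors, so they leave fixed any variable with $n$ or more neighbors.

The second group treats an unknown graph by regularization. Ren et al. (2015) obtained efficient inference for degrees $o(\sqrt n/\log p)$ and bounded spectrum. Lin et al. (2026) replace sparsity by an alignment condition. Wasserman, Kolar, and Rinaldo (2013) showed that some restriction is unavoidable when $p>n$.

The third group uses the likelihood of a given graph. Wiesel, Eldar, and Hero (2010) found the minimum variance unbiased estimator for decomposable graphs, and Koldanov et al. (2016) identified the optimal unbiased test for the complete graph. For general graphs, small-sample theory has mainly concerned the existence of the maximum likelihood estimator (Buhl 1993; Uhler 2012; Bernstein et al. 2021).

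In this article, we answer the question for every graph with $o(n^2)$ vertices and edges. Let $s$ be the size of a smallest separator of the pair, and put
$$n_{ij}=\frac{n^2}{n+s}.$$
We prove that
$$\inf_{\tilde\theta}\ \sup_{\Theta}\ \frac{\mathbb E(\tilde\theta-\Theta_{ij})^2}{\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2}=\frac{1+o(1)}{n_{ij}},\tag{1}$$
and that the minimax power is that of a normal score with mean $\rho_{ij}\sqrt{n_{ij}}$ and variance one. Since $n_{ij}=n-s+s^2/(n+s)$, conditioning on a smallest separator is efficient when $s=o(n)$. It loses information when $s$ is comparable to $n$, and consistent inference remains possible far beyond $s=n$.

A rate of the form $\sqrt s/n$ is familiar from signal detection in regression (Ingster, Tsybakov, and Verzelen 2010). The difficulty here is to attain it when the nuisance graph is arbitrary and arbitrarily ill conditioned. Our main tool is a bound on the Fisher information of any linear image of a singular Wishart matrix.

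Section 2 fixes the setting. Section 3 contains the main theorems. Section 4 gives examples and an extension to graphs of unlimited size, and Section 5 concludes. Three matrix lemmas are proved in the Appendix.

## 2. GAUSSIAN GRAPHICAL MODELS

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. The symbols $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. We write $\Phi$ for the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha)$.

Let $L$ be a $D$-dimensional space of symmetric $p\times p$ matrices that contains a positive definite matrix. In the *linear concentration model* $L$, the $n$ rows of $X$ are independent $N_p(0,\Theta^{-1})$, where $\Theta\in L$ is positive definite. An unknown mean or linear covariate effects reduce $n$ by the rank of the design.

Put $S=X^\top X$. The linear functional $T(\Omega)=\operatorname{tr}(\Omega S)$, $\Omega\in L$, is a complete sufficient statistic with values in the dual space $L^*$. Gradients of functions on $L^*$ take values in $L$.

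For a graph $G$ on $V=\{1,\dots,p\}$, the GGM takes $L$ to be the matrices supported on the diagonal and the edges (Lauritzen 1996). Then $D$ is the number of vertices plus the number of edges, and $T$ lists the corresponding entries of $S$. Entries of $\Theta$ on edges may vanish, so $G$ need only contain the true graph. The pair $ij$ of interest is always included as an edge.

*Definition 1.* (Separator) A set $\mathcal S\subseteq V\setminus\{i,j\}$ is a separator if it meets every path from $i$ to $j$ other than the edge $ij$. The smallest size of a separator is denoted by $s$.

Let $T^\circ$ consist of the coordinates of $T$ other than $S_{ij}$. The law of $S_{ij}$ given $T^\circ$ depends only on $\Theta_{ij}$. It is the law at $\Theta_{ij}=0$ tilted by $\exp(-\Theta_{ij}S_{ij})$.

*Definition 2.* (Conditional score) Let $F_0(\cdot\mid T^\circ)$ be this conditional distribution function at $\Theta_{ij}=0$. The conditional score is $\Psi_{ij}=\Phi^{-1}\{F_0(S_{ij}\mid T^\circ)\}$, with the usual randomization at atoms.

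When $\Theta_{ij}=0$, the score is exactly $N(0,1)$. The test $\Psi_{ij}>c_\alpha$ is uniformly most powerful against $\rho_{ij}>0$ among tests whose null rejection probability is identically $\alpha$ (Lehmann and Romano 2005, sec. 4.4). This classical fact does not say whether the test has any power when $p>n$.

A *test function* is a smooth bounded function with bounded first derivatives.

*Definition 3.* (Location score) A location score of a random element $T$ of $L^*$ is a square-integrable, $L$-valued function $\zeta$ of $T$ such that $\mathbb E\nabla f(T)=\mathbb E\{f(T)\zeta\}$ for every test function $f$.

A location score is unique if it exists, and it has mean zero.

## 3. THE EFFECTIVE SAMPLE SIZE

### 3.1 Unbiased Estimation From $C\sqrt D$ Observations

Lemma 1 downweights the directions that behave like hubs. The construction is in the spirit of Lewis (1978).

*Lemma 1.* Let $L$ be a space of symmetric $q\times q$ matrices of dimension $k\ge1$, and let $\tau\ge3\sqrt k$. There are a matrix $\Lambda$ and a basis $A_1,\dots,A_k$ of $L$ with $\operatorname{tr}(A_a\Lambda A_b)=1\{a=b\}$ such that, with $M=\sum_aA_a^2$,
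$$(1+8k/\tau)^{-1}I\preceq\Lambda\preceq I,\qquad \Lambda^{1/2}M\Lambda^{1/2}\preceq\tau I,\qquad \operatorname{tr}M\le8k .$$

Lemma 2 is a concentration inequality without the logarithmic factor of standard matrix inequalities.

*Lemma 2.* Let $B(x)=\sum_{i=1}^qx_iB_i$, where $\sum B_i^\top B_i=I_k$, $\sum B_iB_i^\top\preceq\tau I$, and $\tau\ge\sqrt k$. Let $Q=\sum_{l=1}^nB(z_l)^\top B(z_l)$ with $z_l$ independent $N(0,I_q)$. If $n\ge C_1\tau$, then
$$P(\|Q-nI\|_{\rm op}\le n/2)\ge3/4 .$$

The two lemmas fit together as follows. For an $n\times q$ matrix $Z$ and $c\in\mathbb R^k$, define
$$\mathcal A_Zc=Z\Big(\sum_ac_aA_a\Big)\Lambda^{1/2},\qquad Q=\mathcal A_Z^*\mathcal A_Z.\tag{2}$$
If $Z$ is standard Gaussian, Lemma 2 applies to this $Q$, with $B(x)c=\Lambda^{1/2}\sum c_aA_ax$.

Lemma 3 controls the rare event on which $Q$ is nearly singular.

*Lemma 3.* Let $L$ be a space of symmetric $q\times q$ matrices with $1\le\dim L\le D$. If $Z$ is an $n\times q$ standard Gaussian matrix and $n\ge C_2\sqrt D$, then
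$$\mathbb E\sup_{0\ne\Omega\in L}\big(\|\Omega\|/\|Z\Omega\|\big)^8\le\exp\{C\log^2(2D)\}.$$

From now on, write $\delta=1/n+D/n^2$. Lemma 4 is the Fisher information bound. Its proof uses integration by parts as in Malliavin calculus (Nualart 2006) and Artstein et al. (2004).

*Lemma 4.* Let $L$ and $Z$ be as in Lemma 3, with $n\ge C_0\sqrt D$. Then $T(\Omega)=\operatorname{tr}(\Omega Z^\top Z)$ has a location score $\zeta$, and for every symmetric $v$,
$$\mathbb E\|\zeta\|^2\le CD/n,\qquad \mathbb E\langle\zeta,v\rangle^2\le C\delta\|v\|^2 .$$

*Proof.* Use (2) with $\tau=n/C_1$, and let $\lambda$ be the smallest eigenvalue of $Q$. The function $\sqrt\lambda$ is 1-Lipschitz in $Z$, and its median is at least $\sqrt{n/2}$ by Lemma 2. Gaussian concentration gives $P(\lambda\le n/8)\le e^{-n/16}$. Lemmas 1 and 3 give $\mathbb E\lambda^{-4}\le\exp(C\log^2n)$. Hence
$$\mathbb E\lambda^{-2}\le64n^{-2}+e^{-n/32}(\mathbb E\lambda^{-4})^{1/2}\le Cn^{-2}.\tag{3}$$

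Fix $b\in\mathbb R^k$ and $\epsilon>0$. Put $Q_\epsilon=Q+\epsilon I$, $c=Q_\epsilon^{-1}b$, $w=\mathcal A_Zc$, and $u=w\Lambda^{1/2}$. Then $\|u\|^2\le\|w\|^2\le\|b\|^2/\lambda$. The derivative of $w$ with respect to $Z$ in the direction $W$ is
$$(I-\mathcal A_ZQ_\epsilon^{-1}\mathcal A_Z^*)\mathcal A_Wc-\mathcal A_ZQ_\epsilon^{-1}\mathcal A_W^*w .$$
The first bracket is a contraction, and $\|\mathcal A_ZQ_\epsilon^{-1}\|_{\rm op}^2\le1/\lambda$. As $W$ runs over an orthonormal basis,
$$\sum_W\|\mathcal A_Wc\|^2=n\|c\|^2,\qquad\sum_W\|\mathcal A_W^*w\|^2=\operatorname{tr}(w\Lambda^{1/2}M\Lambda^{1/2}w^\top)\le\tau\|w\|^2 .$$
Therefore $\|\nabla u\|^2\le2(n+\tau)\|b\|^2/\lambda^2$. By (3), the Gaussian divergence $d_\epsilon(b)=\langle u,Z\rangle-\operatorname{div}u$ satisfies
$$\mathbb E\,d_\epsilon(b)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|^2\le C\|b\|^2/n .$$

For a test function $f$, write $\nabla f(T)=\sum\gamma_aA_a$. Integration by parts and bounded convergence give
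$$\mathbb E\{f(T)d_\epsilon(b)\}=2\mathbb E\langle u,Z\nabla f(T)\rangle=2\mathbb E(\gamma^\top QQ_\epsilon^{-1}b)\longrightarrow2\mathbb E(\gamma^\top b)$$
as $\epsilon\to0$. Let $d(b)$, linear in $b$, be a subsequential weak limit in $L^2$. Then $\zeta=\frac12\sum_a\mathbb E\{d(e_a)\mid T\}A_a$ is a location score, and
$$\mathbb E\langle\zeta,v\rangle^2\le\frac Cn\sum_a\langle A_a,v\rangle^2 .$$
The last sum is at most $(1+8k/\tau)\|v\|^2$. Added over an orthonormal basis of matrices $v$, it equals $\operatorname{tr}M\le8k$. □

Theorem 1 turns the location score, which depends on $\Theta$, into an estimator. Let $h$ be the density of the image of Lebesgue measure on $\mathbb R^{n\times p}$ under $X\mapsto T$. It depends only on $L$ and $n$.

*Theorem 1.* In any linear concentration model with $n\ge C_0\sqrt D$, the density $h$ exists and is weakly differentiable, and
$$\hat\Theta=2\nabla h(T)/h(T)$$
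is the uniformly minimum variance unbiased estimator of $\Theta$. For every $\Theta$ and every symmetric $v$,
$$\mathbb E\|\Sigma^{1/2}(\hat\Theta-\Theta)\Sigma^{1/2}\|^2\le CD/n,\qquad\operatorname{var}\langle\hat\Theta,v\rangle\le C\delta\,\|\Theta^{1/2}v\Theta^{1/2}\|^2 .$$

*Proof.* The map $X\mapsto T$ is proper, since $L$ contains a positive definite matrix. It is a submersion wherever $\Omega\mapsto X\Omega$ is injective on $L$, which holds almost everywhere by Lemma 3. So $h$ exists and is locally integrable, and $T$ has density proportional to $h(t)e^{-t(\Theta)/2}$.

Apply Lemma 4 to $X\Theta^{1/2}$ and $\Sigma^{1/2}L\Sigma^{1/2}$. This shows that $T$ has a location score $\zeta_\Theta$, and that $\Sigma^{1/2}\zeta_\Theta\Sigma^{1/2}$ obeys the bounds of the lemma. Using the test functions $f(t)e^{t(\Theta)/2}$, with $f$ compactly supported, we get $\nabla h=(\Theta/2-\zeta_\Theta)h$ weakly. Thus
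$$\hat\Theta=\Theta-2\zeta_\Theta.\tag{4}$$
Unbiasedness and both bounds follow. Minimum variance follows from the completeness of $T$. □

The Cramér–Rao bound for the first risk is $2D/n$. It is therefore attained up to a constant even when $D$ is of order $n^2$.

### 3.2 The Variance of a Single Entry

For a single entry, Theorem 2 replaces $D$ by $s$ and gives the sharp constant. We enlarge $C_0$ so that Lemma 4 also applies to $n-2$ rows.

*Theorem 2.* For every graph with $n\ge C_0\sqrt D$, every edge $ij$, and every $\Theta$,
$$\operatorname{var}(\hat\Theta_{ij})\le(1+C\delta)\,\frac{\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2}{n_{ij}} .$$

*Proof.* Take $ij=12$, rescale so that $\Theta_{11}=\Theta_{22}=1$, and put $\theta=\Theta_{12}$. The subscript $[2]$ denotes the leading $2\times2$ block, and $E=e_1e_2^\top+e_2e_1^\top$ is $2\times2$. We construct a motion of the data that changes $S_{12}$ and nearly preserves $T^\circ$, and then remove the error by Lemma 4.

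*Step 1: the separator bounds a rank.* Write one observation as $x=(\varepsilon,0)+Hz$. Here $Hz=\mathbb E(x\mid x_3,\dots,x_p)$, and $\varepsilon\sim N_2(0,\Theta_{[2]}^{-1})$ and $z\sim N(0,I_{p-2})$ are independent. For $i=1,2$, let $V_i$ consist of $i$ and its neighbors, and let $\mathcal N_i=\operatorname{span}\{H^\top e_k:k\in V_i\}$.

If $\mathcal S$ is a smallest separator, then $x_{V_1}$ and $x_{V_2}$ are independent given $x_{\mathcal S\cup\{1,2\}}$. So $\Sigma_{V_1V_2}$ has rank at most $s+2$. Since $\Sigma-HH^\top$ has rank two, the orthogonal projection of $\mathcal N_2$ into $\mathcal N_1$ has dimension $r\le s+4$. Let $P_0$ project onto this image, and let $P_1$ project onto $\mathcal N_1^\perp$. Then $P_0P_1=0$, and $\mathcal N_2$ lies in the range of $P_0+P_1$.

*Step 2: the motion.* Stack the $\varepsilon$'s into an $n\times2$ matrix $OU$, where $O$ has orthonormal columns and $U=(u_1,u_2)$ is upper triangular with positive diagonal. Stack the $z$'s into $Z$, and put
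$$K=U^\top U,\qquad\Gamma=Z^\top O,\qquad W=Z^\top(I-OO^\top)Z .$$
These are independent. The matrix $\Gamma$ is standard Gaussian, $K$ is Wishart$(n,\Theta_{[2]}^{-1})$, and $W$ is Wishart$(n-2,I)$. Moreover,
$$T(\Omega)=\langle\Omega_{[2]},K\rangle+2\sum_{i=1}^2\langle H^\top\Omega e_i,\Gamma u_i\rangle+\langle H^\top\Omega H,\Gamma\Gamma^\top+W\rangle.\tag{5}$$

Let a dot denote the derivative in $K_{12}$, with $K_{11}$ and $K_{22}$ fixed. Then $\dot u_1=0$ and $\dot u_2=\varphi Ju_2$, where $J$ is a rotation by a right angle and $\varphi^2=1/\det K$. The rank-one matrix $N=\dot UU^{-1}$ satisfies
$$\operatorname{tr}N=(K^{-1})_{12},\qquad\|N\|^2=(K^{-1})_{11}(K^{-1})_{22}\ge\varphi^2 .$$
Put $\omega^2=\|N\|^2+(\operatorname{tr}N)^2$. Let $\mathcal D$ be the vector field
$$\mathcal DK=E,\qquad\mathcal D\Gamma=-P_0\Gamma N-\varphi P_1\Gamma J,\qquad\mathcal DW=0 .$$
Then $\mathcal D(\Gamma u_1)=-\varphi P_1\Gamma Ju_1$ is orthogonal to $\mathcal N_1$, and $\mathcal D(\Gamma u_2)=(I-P_0-P_1)\Gamma\dot u_2$ is orthogonal to $\mathcal N_2$. Since $H^\top\Omega e_i\in\mathcal N_i$, (5) gives
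$$\mathcal DT(\Omega)=2\Omega_{12}+\langle H^\top\Omega H,\Delta\rangle,\qquad\Delta=\mathcal D(\Gamma\Gamma^\top).\tag{6}$$

The density of $K$ is proportional to $(\det K)^{(n-3)/2}\exp(-\langle\Theta_{[2]},K\rangle/2)$ and vanishes on the boundary. Integration by parts in $K_{12}$ and $\Gamma$ therefore gives $\mathbb E\mathcal DF=\mathbb E(\xi_1F)$ for bounded smooth $F$ with $\mathcal DF$ integrable, where
$$\xi_1=\theta-(n-3)(K^{-1})_{12}-\operatorname{tr}\{(\Gamma^\top P_0\Gamma-rI)N\}.\tag{7}$$
Given $K$, the last term has mean zero and variance $r\omega^2$. The inverse Wishart moment formulas give $\mathbb EK^{-1}=\Theta_{[2]}/(n-3)$, variances $O(n^{-3})$ for all entries, and
$$\operatorname{var}\{(n-3)(K^{-1})_{12}\}=\frac{(n-3)+(n-1)\theta^2}{(n-2)(n-5)} .$$
Consequently $\mathbb E\omega^2=\{1+O(1/n)\}(1+\theta^2)/n^2$, and
$$\mathbb E\xi_1^2=\{1+O(1/n)\}\sigma^2,\qquad\sigma^2=(1+\theta^2)(n+r)/n^2.\tag{8}$$

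*Step 3: the correction.* The space $H^\top LH$ has dimension at most $D$. By Lemma 4, the functional $\langle\cdot,W\rangle$ on it has a location score $\zeta'$, which is independent of $(K,\Gamma)$. (If the space is zero, take $\zeta'=0$.) Put $\xi=\xi_1-\langle\zeta',\Delta\rangle$. Apply Definition 3, conditionally on $(K,\Gamma)$, to the second term of (6). For every test function $F(t,y)$, we obtain
$$\mathbb E\Big\{\frac{\partial F}{\partial S_{12}}(T,\xi_1)+\frac{\partial F}{\partial y}(T,\xi_1)\,\mathcal D\xi_1\Big\}=\mathbb E\{\xi F(T,\xi_1)\}.\tag{9}$$

For a fixed symmetric $A$,
$$\langle A,\Delta\rangle=-2\operatorname{tr}(\Gamma^\top AP_0\Gamma N)-2\varphi\operatorname{tr}(\Gamma^\top AP_1\Gamma J).$$
Given $K$, this is a Gaussian quadratic form with mean $-2\langle A,P_0\rangle\operatorname{tr}N$. Its coefficient matrix has norm at most $5\omega\|A\|$, so its variance is at most $50\omega^2\|A\|^2$. Lemma 4 now yields
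$$\mathbb E(\xi-\xi_1)^2\le\mathbb E\omega^2\,\{4\mathbb E\langle\zeta',P_0\rangle^2+50\mathbb E\|\zeta'\|^2\}\le C\,\mathbb E\omega^2\,(r\delta+D/n)\le C\delta\sigma^2.\tag{10}$$
Since $\mathbb E\zeta'=0$, the variables $\xi_1$ and $\xi-\xi_1$ are uncorrelated. Thus $\mathbb E\xi^2\le(1+C\delta)\sigma^2$.

Finally, take $F$ free of $y$ in (9). Because $\partial F/\partial S_{12}=2(\nabla F)_{12}$, we get $2(\zeta_\Theta)_{12}=\mathbb E(\xi\mid T)$. By (4), $\operatorname{var}\hat\Theta_{12}\le\mathbb E\xi^2$. The bound $r\le s+4$ finishes the proof. □

### 3.3 The Power of the Conditional Score

In the rest of Section 3, $n\to\infty$ and the graph and the pair may vary with $n$. Theorem 3 shows that the exact test has the same effective sample size as the estimator. Its proof is a convolution argument in the manner of Hájek (1970).

*Theorem 3.* Fix $\alpha\in(0,1)$, and suppose $D=o(n^2)$. Uniformly over all $\Theta$ with $\rho_{ij}>0$,
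$$P_\Theta(\Psi_{ij}>c_\alpha)\ge\Phi(\rho_{ij}\sqrt{n_{ij}}-c_\alpha)-o(1).$$
The same holds with $(\Psi_{ij},\rho_{ij})$ replaced by $(-\Psi_{ij},-\rho_{ij})$.

*Proof.* The second claim follows from the first by changing the sign of one variable. Keep the preceding notation, and consider any sequence of parameters with $\rho=-\theta>0$.

We have $\mathcal D(P_0\Gamma U)=0$, $N+N^\top=U^{-\top}EU^{-1}$, and $\mathcal D(K^{-1})_{12}=-\omega^2$. Differentiating (7) therefore gives
$$\mathcal D\xi_1=(n-3+r)\omega^2+\operatorname{tr}\{(\Gamma^\top P_0\Gamma-rI)(N+N^\top)^2\}.$$
Given $K$, the last term is centered with standard deviation at most $C\sqrt r\,\omega^2$. Also $\mathbb E|n^2\omega^2-1-\theta^2|\to0$. Hence $\mathcal D\xi_1/\sigma^2\to1$ in $L^1$.

Since $T$ has a density, the test rejects when $S_{12}>c(T^\circ)$, for a measurable function $c$. Put
$$R=\rho\{S_{12}-c(T^\circ)\},\qquad Y=\xi_1/\sigma,\qquad\mu=\rho/\sigma .$$
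Tilting the conditional law of $S_{12}$ by $e^{-R}$ gives its null law. Thus
$$\alpha\,\mathbb Ee^{-R}=\mathbb E(e^{-R};R>0)\le1.\tag{11}$$
By (9) and (10), for each test function $F$ on $\mathbb R^2$,
$$\mathbb E\{\mu\,\partial_1F(R,Y)+\partial_2F(R,Y)-YF(R,Y)\}\to0.\tag{12}$$
Here (9) is first applied with a smooth, compactly supported function in place of $c$. No derivative of that function appears, so almost sure approximation extends the identity to $c$.

Pass to a subsequence on which $\mu\to\mu_0\in[0,\infty]$. If $\mu_0<\infty$, then $\rho\to0$ and $\limsup\rho\sqrt{n_{ij}}\le\mu_0$. It therefore suffices to show that $\liminf P(R>0)\ge\Phi(\mu_0-c_\alpha)$.

If $\mu_0=0$, this follows from the monotone likelihood ratio of the conditional family.

If $\mu_0=\infty$, take $F=\arctan R$ in (12). This gives $P(|R|\le a)\to0$ for every $a$. Since (11) gives $P(R<-a)\le e^{-a}/\alpha$, the power tends to one.

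Let $0<\mu_0<\infty$. By (8) and (11), a further subsequence of $(R,Y)$ converges in law in $(-\infty,\infty]\times\mathbb R$. Denote the limit by $(R_0,Y_0)$. Take $F=f(R-\mu_0Y)g(Y)$ in (12), with $g$ compactly supported and $f$ constant or compactly supported. Then
$$\mathbb E\big[f(R_0-\mu_0Y_0)\{g'(Y_0)-Y_0g(Y_0)\}\big]=0 .$$
By Stein's characterization of the normal law, $Y_0$ is $N(0,1)$ and is independent of $R_0-\mu_0Y_0$. In particular, $P(R_0=0)=0$.

Let $\chi=1\{Y_0>c_\alpha-\mu_0\}$. Independence, followed by Fatou's lemma in (11), gives
$$\mathbb E(\chi e^{-R_0})=\alpha\,\mathbb Ee^{-R_0}\le\mathbb E(e^{-R_0};R_0>0).$$
Since $(1\{R_0>0\}-\chi)(1-e^{-R_0})\ge0$, it follows that $P(R_0>0)\ge\mathbb E\chi=\Phi(\mu_0-c_\alpha)$. □

### 3.4 Optimality for Every Graph

Theorem 4 shows that no procedure, biased or not, improves on Theorems 2 and 3. Together with Theorem 2, it proves (1).

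*Theorem 4.* Suppose $s=o(n^2)$. Every sequence of estimators $\tilde\theta$ satisfies
$$\liminf\ n_{ij}\sup_\Theta\frac{\mathbb E(\tilde\theta-\Theta_{ij})^2}{\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2}\ge1 .$$
For each $\mu>0$, every sequence of level-$\alpha$ tests of $\Theta_{ij}=0$ has worst-case power at most $\Phi(\mu-c_\alpha)+o(1)$ over $\{\Theta:\rho_{ij}\ge\mu/\sqrt{n_{ij}}\}$.

*Proof.* *Step 1: common neighbors.* First let $G$ consist of the edge $12$ and $s$ further vertices joined to both 1 and 2. Let $x\sim N_2(0,\Upsilon^{-1})$ be the first two variables. Let the others be $y_k=\beta_k^\top x+\epsilon_k$, with independent standard normal errors. This law belongs to the model, and
$$\Theta_{[2]}=\Upsilon+\sum_k\beta_k\beta_k^\top .$$

Put $m=n+s$ and $\eta=n^{1/2}m^{-3/4}$, so that $\eta\sqrt m\to\infty$ and $\eta m/n\to0$. For fixed $t$, put $w=t/\sqrt m$. Let $P_t$ be the mixture law of the sample when $\Upsilon=I+wE$ and the $\beta_k$ are independent $N_2\{0,(\eta I+wE)/n\}$.

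Given the first two columns, with Gram matrix $K$, the least squares estimates of the $\beta_k$ are sufficient for $w$. Multiplied by $\sqrt n$, they are independent $N_2(0,nK^{-1}+\eta I+wE)$, and $nK^{-1}+\eta I\to I$ in probability. The log-likelihood ratio is thus a sum of $m$ terms, each from a smooth bivariate normal family with information $1+o_P(1)$ at $w=0$. A second-order expansion has remainder $O_P(m|w|^3)$. Lyapunov's theorem, applied conditionally to the last $s$ terms, gives, under $P_0$,
$$\log(dP_t/dP_0)=tY_n-t^2/2+o_P(1),\qquad Y_n\Rightarrow N(0,1).\tag{13}$$

Now subtract $\sum_k(\beta_k\beta_k^\top-\mathbb E\beta_k\beta_k^\top)$ from $\Upsilon$. This perturbation is $O_P(\eta\sqrt s/n)=o_P(n^{-1/2})$. Condition the prior on an event of probability $1-o(1)$ on which it is uniformly $o(n^{-1/2})$. By Pinsker's inequality, these changes move $P_t$ by $o(1)$ in total variation. On the support of the new prior,
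$$\Theta_{11}=\Theta_{22}=1+s\eta/n=1+o(1),\qquad\Theta_{12}=wm/n=t/\sqrt{n_{ij}} .$$

By (13), the experiments converge to one observation from $N(t,1)$. The asymptotic minimax theorem (van der Vaart and Wellner 1996, thm. 3.11.5) bounds the limiting maximal squared-error risk for $t$ below by one, which is the first claim. The Neyman–Pearson lemma for $t=0$ against $t=-\mu'$, with $\mu'\downarrow\mu$, gives the second. Up to an arbitrarily small error, both arguments use only finitely many values of $t$ and a bounded loss.

*Step 2: a general graph.* By Menger's theorem, $G$ contains $s$ internally disjoint paths from 1 to 2 other than the edge $12$. Let $v_1,\dots,v_\ell$ be the variables in the interior of the $k$th path. In the quadratic form defining $\Theta$, replace $(y_k-\beta_k^\top x)^2$ by
$$v_1^2-2\beta_{k1}x_1v_1-2\beta_{k2}x_2v_\ell+(\beta_k^\top x)^2+\kappa\sum_{a<\ell}(v_{a+1}-v_a)^2 .$$
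Let all unused variables be independent standard normal. The new form is supported on $G$ and has the same block $\Theta_{[2]}$.

Use $v_1$ and the scaled increments $\sqrt\kappa(v_{a+1}-v_a)$ as coordinates on each path. As $\kappa\to\infty$, the form converges to that of Step 1 plus the sum of squares of the extra coordinates, uniformly on the bounded support of each prior. So for fixed $n$ and large $\kappa$, it is positive definite, and the sample is arbitrarily close in total variation to the sample of Step 1 together with independent noise. Both lower bounds carry over. □

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Two Hubs

Suppose $i$ and $j$ are both adjacent to all of the $s$ other vertices. For $s=n$, no sample partial correlation given a separator exists, yet $n_{ij}=n/2$. For $s=n^{3/2}$, we still have $n_{ij}\sim\sqrt n$. Any $o(n^2)$ edges can be added among the other vertices without changing the minimax risk to first order.

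### 4.2 The Complete Graph

Two standard calculations show that the conditions on $D$ are of the right order.

First, let $p/n\to\gamma\in(0,1)$. The minimum variance unbiased estimator is $(n-p-1)S^{-1}$. At $\Theta=I$, its off-diagonal entries have variance asymptotic to $1/(n-p)$. This exceeds $1/n_{ij}$ by the factor $1/(1-\gamma^2)$, and $\gamma^2=\lim2D/n^2$. So the relative error $D/n^2$ in Theorem 2 cannot be reduced in order.

Second, let $p=n+2$, so that $n\sim\sqrt{2D}$. Let the last $n$ columns of $X$ form a standard Gaussian matrix $Z$. Let the first two be $Z\beta+\varepsilon$, where the rows of $\varepsilon$ are $N_2(0,\Theta_{[2]}^{-1})$. Give $\beta$ independent $N(0,\kappa)$ entries. Since $Z$ is invertible, the mixture laws for any two values of $\Theta_{[2]}$ merge in total variation as $\kappa\to\infty$. Every level-$\alpha$ test thus has worst-case power at most $\alpha$ at every value of $\rho_{12}$.

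### 4.3 Graphs of Unlimited Size

Only a reduced graph needs to have $o(n^2)$ parameters. Partition the vertices into a retained set $V_r\ni i,j$, a conditioning set $V_c$, and a discarded set $V_d$, so that some smallest separator avoids $V_d$. Let $G'$ join two vertices of $V_r$ when $G$ has a path between them whose interior, possibly empty, lies in $V_d$.

*Corollary 1.* If $|V_c|=o(n)$ and $G'$ has $o(n^2)$ vertices and edges, then (1) and the conclusions of Theorems 3 and 4 hold for $G$.

*Proof.* Regress the variables in $V_r$ on those in $V_c$. The residuals amount to $n-|V_c|$ observations whose concentration matrix is the Schur complement of the $V_d$ block in $\Theta_{V_r\cup V_d}$. This matrix is supported on $G'$, and its diagonal entries are no larger than those of $\Theta$. Its $(i,j)$ entry equals $\Theta_{ij}$, because the separator avoids $V_d$. The part of the separator in $V_r$ is a separator in $G'$.

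Theorems 2 and 3 for $G'$ therefore give the upper bounds. The resulting test has null rejection probability identically $\alpha$, so $\Psi_{ij}$ is at least as powerful. Theorem 4 applies since $s\le|V_r|+|V_c|=o(n^2)$. □

The choice $V_r=\{i,j\}$, with $V_c$ a smallest separator, gives the exact version of the $\psi$-score.

As another case, let $G$ have treewidth $w$. In a rooted tree decomposition, mark one bag for each of $i$, $j$, and the vertices of a smallest separator. Close the marked set under least common ancestors, and let $V_r$ be the union of the at most $2(s+2)$ marked bags. Take $V_c=\emptyset$. Every edge of $G'$ lies within a marked bag or within its union with its nearest marked ancestor. So $G'$ has $O\{(s+1)w^2\}$ parameters, and (1) holds whenever $(s+1)w^2=o(n^2)$, however large $p$ is.

## 5. CONCLUSION

For every graph with $o(n^2)$ parameters, the minimax difficulty of a single edge depends on the graph only through the smallest separator, and the effective sample size is $n^2/(n+s)$. Conditioning on the sufficient statistic of the null model attains it.

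The graph may come from prior knowledge or from screening an independent sample. When it contains the true graph, the conditional scores give exact $p$-values for every $n$. The procedure of Benjamini and Yekutieli (2001) then controls the false discovery rate without truncating any neighborhood.

The results have two limitations. They do not analyze the screening step. Also, $\hat\Theta$ and $\Psi_{ij}$ are defined through integrals over level sets of $T$, and we give no polynomial-time algorithm for them on general graphs.

## APPENDIX A: PROOFS OF THE MATRIX LEMMAS

### A.1 Proof of Lemma 1

Let $E_1,\dots,E_k$ be an orthonormal basis of $L$. Over positive definite $\Lambda$, minimize
$$\log\det[\operatorname{tr}(E_a\Lambda E_b)]_{a,b}+\tau(\operatorname{tr}\Lambda-\log\det\Lambda).$$

We first show that a minimizer exists. Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $\Lambda$, and put $y_j=\max(0,-\log\lambda_j)$. The matrix in the determinant is a compression of $A\mapsto(\Lambda A+A\Lambda)/2$, whose eigenvalues are $(\lambda_i+\lambda_j)/2\ge\lambda_j/2$ for $i\le j$. By interlacing, its log-determinant is at least $-k\log2-\sum y_j$, where the sum runs over some $k$ distinct pairs $i\le j$.

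If $\nu(t)=\#\{j:y_j>t\}$, this sum is at most
$$\int_0^\infty\min\{k,\nu(t)^2\}\,dt\le\sqrt k\int_0^\infty\nu(t)\,dt=\sqrt k\sum_{j=1}^qy_j .$$
Since $\tau>\sqrt k$, the objective tends to infinity when any eigenvalue tends to zero or infinity.

At a minimizer, choose a basis $A_a$ that is orthonormal for $\operatorname{tr}(A\Lambda B)$. Stationarity reads $M=\tau(\Lambda^{-1}-I)$. Hence $\Lambda\preceq I$ and $\Lambda^{1/2}M\Lambda^{1/2}=\tau(I-\Lambda)\preceq\tau I$. Taking traces gives $\sum(1-\lambda_i)=k/\tau$, so $\mathcal H=\{i:\lambda_i\le1/2\}$ has at most $2k/\tau$ elements.

In an eigenbasis of $\Lambda$, put $w_{ij}=\sum_a(A_a)_{ij}^2$. Orthonormality gives $w_{ij}\le1/\lambda_i$ and $\sum_{i,j}\lambda_iw_{ij}=k$. For $i\in\mathcal H$, stationarity gives $1/\lambda_i\le2M_{ii}/\tau$. Therefore
$$\operatorname{tr}M=\sum_{i,j}w_{ij}\le4k+|\mathcal H|\sum_{i\in\mathcal H}\lambda_i^{-1}\le4k+\frac{4k}{\tau^2}\operatorname{tr}M .$$
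As $\tau^2\ge9k$, we get $\operatorname{tr}M\le8k$. Finally, $\Lambda^{-1}=I+M/\tau\preceq(1+8k/\tau)I$. □

### A.2 Proof of Lemma 2

By enlarging $C_1$, we may assume that $\tau$ exceeds any given absolute constant. Put $d=\lceil\log_2(2\tau)\rceil$.

*Step 1: a bounded substitute for $B$.* We adapt the iterated truncation of Haagerup and Musat (2007). For a matrix function $F$ of $x\sim N(0,I_q)$, let $\Pi F=\sum x_i\mathbb E(x_iF)$ be its linear part.

Suppose $B'$ is linear, $\mathbb EB'^\top B'\preceq I$, and $\mathbb EB'B'^\top\preceq tI$ with $t\ge1$. Wick's formula and Cauchy–Schwarz give $\mathbb E(B'B'^\top)^2\preceq(t^2+2t)I\preceq3t^2I$. Split the singular value decomposition as $B'=B_{\le}+B_>$ at the level $\sqrt{12t}$. Then $\mathbb EB_>B_>^\top\preceq(t/4)I$. By Bessel's inequality, $\Pi B_>$ obeys the same two moment bounds as $B'$, with $t/4$ in place of $t$. Also $B'=\Pi B_\le+\Pi B_>$.

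Start from $B$ and $t=\tau$, and repeat until $t<1$. This takes $\ell\le1+\log_4\tau$ steps. Adding the truncated pieces, we obtain $B=\Pi\tilde B+B^\circ$, where
$$\|\tilde B\|_{\rm op}^2\le R:=48\tau,\qquad\mathbb E\tilde B^\top\tilde B\preceq\ell^2I,\qquad\mathbb EB^\circ B^{\circ\top}\preceq I .$$

*Step 2: a multilinear inequality.* Let $F(x_1,\dots,x_m)$ be an $\mathbb R^k$-valued multilinear function of $m\le2d$ independent standard Gaussian vectors. Let $\mathbb E_a$ integrate out $x_a$. We claim that
$$\sum_{a=1}^m\mathbb E\|\mathbb E_a\{B(x_a)F\}\|^2\le C\tau\,\mathbb E\|F\|^2.\tag{A.1}$$

Since $F$ is linear in $x_a$, we may replace $B$ by $\tilde B+B^\circ$. Apply Jensen's inequality to the first part and Cauchy–Schwarz to the second. The left side is then at most $2\mathbb E(\|Y\|_{\rm op}\|F\|^2)+2m\mathbb E\|F\|^2$, where $Y=\sum_a\tilde B(x_a)^\top\tilde B(x_a)$.

The matrix Chernoff inequality (Tropp 2012, thm. 1.1) applies to sums of independent positive semidefinite $k\times k$ matrices of operator norm at most $R$. It gives
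$$P(\|Y\|_{\rm op}\ge u)\le k(e\nu/u)^{u/R}\quad\text{whenever }u\ge\nu\ge\|\mathbb EY\|_{\rm op}.$$
Take $\nu=m\ell^2$ and $u=40R$. For large $\tau$, we have $e\nu/u\le\tau^{-1/2}$. Since $k\le\tau^2$, the probability is at most $\tau^{-18}$.

Always $\|Y\|_{\rm op}\le mR$. Gaussian hypercontractivity gives $(\mathbb E\|F\|^4)^{1/2}\le3^m\mathbb E\|F\|^2$, and $3^m\le81\tau^4$. Thus
$$\mathbb E(\|Y\|_{\rm op}\|F\|^2)\le(40R+81mR\tau^{-5})\,\mathbb E\|F\|^2,$$
which proves (A.1).

*Step 3: polynomials of low degree.* Let $g$ be an $\mathbb R^k$-valued polynomial of degree at most $2d$ in $z_1,\dots,z_n$, and let $\|\cdot\|_2$ be the $L^2$ norm. Write $(B(z_l)g)_{l\le n}=\mathcal B_+g+\mathcal B_-g$, where
$$(\mathcal B_+g)_l=\sum_iB_i(z_{li}-\partial_{li})g,\qquad(\mathcal B_-g)_l=\sum_iB_i\partial_{li}g .$$
Integration by parts gives
$$\|\mathcal B_+g\|_2^2=n\|g\|_2^2+\sum_{l,i,j}\mathbb E\langle B_i\partial_{lj}g,B_j\partial_{li}g\rangle .$$
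By Cauchy–Schwarz, the last sum has absolute value at most $\|\nabla g\|_2^2\le2d\|g\|_2^2$.

The $m$th Wiener chaos is isometric to the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^q)^{\otimes m}$. Under this isometry, $\partial_{li}$ is $\sqrt m$ times the contraction of one factor with $e_l\otimes e_i$ (Janson 1997). For $g$ in this chaos, fixing the row indices $\mathbf l=(l_1,\dots,l_m)$ of its tensor gives multilinear functions $F_{\mathbf l}$ with $\sum_{\mathbf l}\mathbb E\|F_{\mathbf l}\|^2=\|g\|_2^2$. By symmetry of the tensor and (A.1),
$$\|\mathcal B_-g\|_2^2=\sum_{\mathbf l}\sum_{a=1}^m\mathbb E\|\mathbb E_a\{B(x_a)F_{\mathbf l}\}\|^2\le C\tau\|g\|_2^2 .$$
Different chaoses have orthogonal images, so this bound holds for all $g$ of degree at most $2d$.

For $n\ge C_1\tau$, it follows that $|\mathbb E\,g^\top(Q-nI)g|\le(n/4)\|g\|_2^2$. So multiplication by $Q-nI$, compressed to polynomials of degree at most $2d$, is a self-adjoint operator of norm at most $n/4$. Apply it $d$ times to each constant coordinate vector. The degree never exceeds $2d$, so the compression has no effect, and
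$$\mathbb E\|(Q-nI)^d\|^2\le k(n/4)^{2d}.$$
Markov's inequality gives $P(\|Q-nI\|_{\rm op}>n/2)\le k4^{-d}\le1/4$. □

### A.3 Proof of Lemma 3

We use the following consequence of Carbery and Wright (2001, thm. 8). A nonzero polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $P(|f|\le t\,\mathbb E|f|)\le Cmt^{1/m}$ for all $t>0$.

*Step 1: half of the singular values.* Let $L_0\subseteq L$ have dimension $k\ge1$. Form $Q$ as in (2) for $L_0$, with $\tau=3\sqrt k$ and $n_0=\lceil C_1\tau\rceil$ rows. Then $\det Q$ has degree at most $2k$, and $\mathbb E\det Q\ge1/2$ by Lemma 2.

Let $y$ be the $\lceil k/2\rceil$th largest eigenvalue of $Q$, and let $0<\epsilon\le1$. If $y\le\epsilon^2$ and $\operatorname{tr}Q\le1/\epsilon$, then $\det Q\le\epsilon^{k/2}$. Hence
$$P(y\le\epsilon^2)\le Ck\epsilon^{1/4}+n_0k\epsilon\le Ck^2\epsilon^{1/4}.$$
Since $I/(4\sqrt k)\preceq\Lambda\preceq I$, the corresponding singular value of $\Omega\mapsto Z\Omega$ on $L_0$ is at least $\sqrt y/(2k^{1/4})$.

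Now stack 68 independent batches of $n_0$ rows, and let $\sigma$ be this singular value for the stack. Adding rows cannot decrease it, so $P\{\sigma\le\epsilon/(2k^{1/4})\}\le(Ck^2)^{68}\epsilon^{17}$. Therefore $\mathbb E\sigma^{-16}\le(2D)^C$.

*Step 2: repeated halving.* Start from $L_0=L$. At stage $j$, apply Step 1 to $L_{j-1}$ with a fresh block of rows $Z_j$, obtaining $\sigma_j$. Let $L_j$ be the orthogonal complement in $L_{j-1}$ of the leading $\lceil\dim L_{j-1}/2\rceil$ right singular vectors. The dimension is at least halved each time. We reach $\{0\}$ in at most $\log_2(2D)$ stages, using at most $C_2\sqrt D$ rows.

Let $b_j$ be the Hilbert–Schmidt norm of $\Omega\mapsto Z_j\Omega$ on $L$. Its square is a nonnegative Gaussian quadratic form with mean at most $CD^{3/2}$, so $\mathbb Eb_j^{16}\le(2D)^C$.

For $\Omega\in L$, let $\Omega_j$ be its projection on $L_j$, and put $a_j=\|Z\Omega\|+\|\Omega-\Omega_j\|$. Then
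$$\sigma_j\|\Omega_{j-1}-\Omega_j\|\le\|Z_j\Omega_{j-1}\|\le(1+b_j)a_{j-1}.$$
Thus $a_j\le\{1+(1+b_j)/\sigma_j\}a_{j-1}$, and for all $\Omega\in L$,
$$\|\Omega\|\le\|Z\Omega\|\prod_j\{1+(1+b_j)/\sigma_j\}.$$
By Cauchy–Schwarz, each factor has conditional eighth moment at most $(2D)^C$ given the earlier blocks. There are at most $\log_2(2D)$ factors, and the lemma follows. □
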